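\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\Cuts}{\mathcal{P}}
\newcommand{\co}{\complement}
\newcommand{\Prob}{\mathbb{P}}

\title{Recovery with Tangles:\\ A Short Proof by Weighted Majority}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A tangle describes a cluster by choosing one side of every cheap cut of a dataset. Klepper et al.\ proved that, for an explicit range of cost thresholds, the expected graph of a stochastic block model with two blocks has exactly two tangles, one for each block. Their proof solves an optimization problem over inconsistent triples of cuts. We give a proof that needs no optimization. The edge weights dominate a product of vertex masses, and this inequality yields the same threshold exactly. A one-vertex exchange excludes all other tangles. One hypothesis of the theorem turns out to be unnecessary, which extends recovery from $p>3q$ to the asymptotically best possible range $p>2q$. We also derive the recovery theorem for binary questionnaires, with its original constants, from a single tail bound.
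\end{abstract}

\section{Introduction}

In this paper, we simplify the proof that tangles recover planted clusters. Tangles go back to the work of \citet{RS} on graph minors, and \citet{Diestel} proposed them as a tool for data analysis. \citet{Klepper} built a clustering method on this proposal and proved that it recovers the ground truth exactly in a questionnaire model and in a stochastic block model.

The block model theorem is the harder of the two, and it is our main subject. The graph has two blocks, with edge weight $p$ inside the blocks and weight $q<p$ between them. Each block orients the cheap cuts by majority vote. One has to show that any three of the chosen sides have a large intersection, and that no other orientation has this property. The original proof asks how cheap a triple with a small intersection can be. It writes the cost of a cut as a polynomial in two variables, brings the triple into a normal form by a pigeonhole argument and a shifting lemma, and minimizes over the normal forms in a second lemma. A separate case analysis then excludes other tangles.

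\medskip
\noindent{\bf Why is there a shorter way?}
We let the second block take part in the vote, at a discount. Give mass $g(v)=1$ to the vertices of the first block and mass $g(v)=q/p$ to those of the second. Every edge $uv$ then has weight at least $p\,g(u)g(v)$. So the cost of a cut is at least $p$ times the product of the masses of its sides, and a cheap cut must have a light side. Three light sides cannot cover much of the graph. The threshold produced by this argument is precisely the one of Klepper et al.

\medskip
\noindent We obtain the following results.
\begin{itemize}
\item {\bf A short proof of block recovery.} We prove the block model theorem for its full range of thresholds (Theorem~\ref{thm:blocks}). The proof uses one inequality and one identity, both checked edge by edge, and no outside result.
\item {\bf One hypothesis fewer.} The original statement assumes $p>3qn/(n-2a)$, where $n$ is the number of vertices and $a$ the agreement parameter. We do not need this. For $a=o(n)$, dropping it closes the gap to the known impossibility result for $p<2q$.
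\item {\bf One statistic for questionnaires.} Both halves of the questionnaire theorem (Theorem~\ref{thm:mindsets}) follow from a tail bound for one random variable. The gain here is smaller, since the original argument is already elementary.
\end{itemize}
Klepper et al.\ also study Gaussian mixtures, under additional idealizing assumptions. We do not treat that setting. Sections~\ref{sec:questionnaire} and~\ref{sec:graphs} state the results, and Appendix~\ref{app:proofs} contains the complete proofs.

\section{Tangles: Notation and definitions}

Let $V$ be a set of $n$ objects. A {\bf cut} is a pair $\{A,A^\co\}$, where $A\subseteq V$ and $A^\co=V\setminus A$. The two sets are its {\bf sides}, and we allow the trivial cut $\{\emptyset,V\}$. An {\bf orientation} of a family $\Cuts$ of cuts selects one side of each of them. We write $A\in\tau$ if the orientation $\tau$ selects $A$.

\begin{definition}[\bf Tangles]
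Fix an \emph{agreement parameter} $a\in\mathbb{N}$. An orientation $\tau$ of $\Cuts$ is a \emph{$\Cuts$-tangle} if
\[
|A\cap B\cap C|\ge a\qquad\text{for all } A,B,C\in\tau, \text{ not necessarily distinct.}
\]
\end{definition}

If the cuts carry {\bf costs}, we write $c(A)=c(A^\co)$ for the cost of $\{A,A^\co\}$, and $\Cuts_\Psi$ for the family of cuts in $\Cuts$ of cost at most $\Psi$. A cut {\bf distinguishes} two tangles if they select different sides of it.

\section{Use Case: Binary Questionnaire}\label{sec:questionnaire}

\subsection{Generative model}

Fix $k$ vectors $\mu_1,\dots,\mu_k\in\{0,1\}^m$, called \emph{mindsets}. The population $V$ is partitioned into groups $V_1,\dots,V_k$ of size $n/k$. A member of $V_i$ answers question $s\in\{1,\dots,m\}$ with $\mu_i(s)$, except that each answer is flipped independently with probability $p\in(0,1/2)$. Every question cuts $V$ according to the answers it receives. Let $\Cuts$ be the family of these cuts, indexed by the questions, so that its orientations are the vectors in $\{0,1\}^m$.

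To exclude spurious tangles, Klepper et al.\ impose the following condition.

\begin{assumption}[\bf Non-degeneracy]\label{ass}
For every $\tau\in\{0,1\}^m$ that is not a mindset, there are three questions, not necessarily distinct, such that no mindset agrees with $\tau$ on all three.
\end{assumption}

\subsection{Main result in the questionnaire setting}

\begin{theorem}[The tangles are the mindsets; {\citealp[Section~4.2]{Klepper}}]\label{thm:mindsets}
Let $p<1/(k+3)$ and $pn<a<(1-3p)n/k$. Over the randomness of the answers, the following bounds hold.
\begin{enumerate}
\item Some mindset fails to be a $\Cuts$-tangle with probability at most
\[ km\exp\Bigl(-\frac{2n}{9k}\Bigl(1-\frac{ka}{n}-3p\Bigr)^2\Bigr). \]
\item Under Assumption~\ref{ass}, some $\Cuts$-tangle fails to be a mindset with probability at most
\[ km\exp\Bigl(-\frac{2n}{k}\Bigl(\frac an-p\Bigr)^2\Bigr). \]
\end{enumerate}
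\end{theorem}

Let $M$ be the largest number of flipped answers that one group gives to one question. We show in Appendix~\ref{app:questionnaire} that, under Assumption~\ref{ass}, recovery is certain whenever $kM<a\le n/k-3M$. Replacing $M$ by $pn/k$ gives the interval for $a$ in the theorem. The condition $p<1/(k+3)$ says that this interval is not empty.

\section{Use Case: Graphs}\label{sec:graphs}

\subsection{Model}

As in \citet{Klepper}, we work in the expected graph of a stochastic block model. The set $V$ is partitioned into two blocks $V_1,V_2$ of size $n/2$, and $0\le q<p\le1$. Two distinct vertices $u,v$ are joined by an edge of weight $w(u,v)=p$ if they share a block, and $w(u,v)=q$ otherwise. The family $\Cuts$ consists of all cuts of $V$, with costs
\[ c(A)=\sum_{u\in A,\;v\in A^\co}w(u,v). \]
The orientation of $\Cuts_\Psi$ \emph{induced by} $V_i$ selects from each cut the side that holds more than half of $V_i$. That such a side exists is part of the theorem below.

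\subsection{Main results in the graph setting}

\begin{theorem}[The tangles are the blocks]\label{thm:blocks}
Let $a\ge2$ and $\xi=1+q/p$, and suppose that
\begin{equation}\label{eq:window}
q\Bigl(\frac n2\Bigr)^2\;\le\;\Psi\;<\;\frac{n^2}{4}\,p\left(\frac13\,\xi\Bigl(\xi-\frac{2a}{n}\Bigr)-\frac19\Bigl(\xi-\frac{2a}{n}\Bigr)^2\right).
\end{equation}
Then there are exactly two $\Cuts_\Psi$-tangles. One is induced by $V_1$ and the other by $V_2$.
\end{theorem}

This is the recovery theorem of \citet[Section~5.1]{Klepper} without its further hypothesis $p>3qn/(n-2a)$. To see what is gained, fix $p$ and $q$ and let $a=o(n)$. After division by $pn^2/4$, the difference between the two ends of \eqref{eq:window} tends to
\[ \frac29\Bigl(1+\frac qp\Bigr)^2-\frac qp=\frac{(p-2q)(2p-q)}{9p^2}. \]
So whenever $p>2q$, a suitable $\Psi$ exists for all large $n$. The constant $2$ cannot be lowered, by the following companion result, which Klepper et al.\ state for $p<2q$.

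\begin{theorem}[Weak blocks are not separated]\label{thm:negative}
Let $a\ge2$ and $p\le2q$. Then no value of $\Psi$ admits two distinct $\Cuts_\Psi$-tangles.
\end{theorem}

Both theorems are proved in Appendix~\ref{app:sbm}.

\section{Related work}

\noindent{\bf Recovery guarantees.}
The models and the theorems are due to \citet{Klepper}, apart from the weakened hypotheses noted above. We know of no proofs other than theirs. We also reuse several of their ideas. In proving their impossibility result, they observe that a cheapest cut distinguishing two tangles is a local minimum of the cost, and that local minima split no block. Lemma~\ref{lem:unique} is a condensed form of this argument. We prove it in full and apply it to the recovery theorem, where it replaces their case analysis. Our proof of Theorem~\ref{thm:negative} follows theirs and is included for completeness. Our proof of Theorem~\ref{thm:mindsets} has the same ingredients as theirs, but merges their two probabilistic lemmas into one estimate.

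\medskip
\noindent{\bf Tangles from cliques.}
It is a standard observation that three sides have a common point if each holds more than two thirds of a fixed set; see, for example, \citet{DEJ}. The closest precedent for our Lemma~\ref{lem:light} is Lemma~4 of \citet{FKS}. They bound the cost of a cut by the edges it cuts inside a clique, and conclude that a clique with $N$ vertices and edge weights at least $p$ induces a tangle on the cuts of cost less than $2pN^2/9$. Applied to a block, this does not give Theorem~\ref{thm:blocks}: it ignores the edges between the blocks, and it reaches the cut $\{V_1,V_2\}$ only if $p>9q/2$. Our new step is to give mass $q/p$ to the vertices outside the block, which accounts for those edges exactly.

\medskip
\noindent{\bf Weighted majorities.}
\citet{EKT} showed that every graph tangle in the sense of Robertson and Seymour is decided by a weighted vote of the vertices. \citet{DEJ} and \citet{Seibt} study when such weights exist for tangles of set separations. Those results start from a tangle and look for weights, while we use explicit weights to construct the tangle. Comparing the cost of a cut with the product of the masses of its sides is familiar from sparsest cuts with product demands \citep{LR}.

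\section{Conclusion}

The upper end of the recovery range \eqref{eq:window} has a simple meaning. It equals $pT(W-T)$, where $W$ is the total mass of the graph and $T=(W-a)/3$ is the mass that each of three sides may miss if they are to share mass $a$. Read in this way, the theorem needs no analysis of extremal triples, and the hypothesis that served this analysis can be dropped. Like the original, our result concerns the expected graph and the family of all cheap cuts. We make no claim about sampled graphs or sampled cuts.

\begin{thebibliography}{9}

\bibitem[Diestel(2019)]{Diestel}
R.~Diestel. Tangles in the social sciences. \emph{arXiv:1907.07341}, 2019.

\bibitem[Diestel et~al.(2021)]{DEJ}
R.~Diestel, C.~Elbracht, and R.~W. Jacobs. Point sets and functions inducing tangles of set separations. \emph{arXiv:2107.01087}, 2021.

\bibitem[Elbracht et~al.(2018)]{EKT}
C.~Elbracht, J.~L. Kneip, and M.~Teegen. Tangles are decided by weighted vertex sets. \emph{arXiv:1811.06821}, 2018.

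\bibitem[Fluck et~al.(2024)]{FKS}
E.~Fluck, S.~Kiefer, and C.~Standke. Untangling Gaussian mixtures. \emph{arXiv:2403.06671}, 2024.

\bibitem[Hoeffding(1963)]{Hoeffding}
W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58(301):13--30, 1963.

\bibitem[Klepper et~al.(2023)]{Klepper}
S.~Klepper, C.~Elbracht, D.~Fioravanti, J.~L. Kneip, L.~Rendsburg, M.~Teegen, and U.~von Luxburg. Clustering with tangles: Algorithmic framework and theoretical guarantees. \emph{Journal of Machine Learning Research}, 24(190):1--56, 2023. We refer to the version \emph{arXiv:2006.14444} dated November 8, 2022.

\bibitem[Leighton and Rao(1999)]{LR}
T.~Leighton and S.~Rao. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. \emph{Journal of the ACM}, 46(6):787--832, 1999.

\bibitem[Robertson and Seymour(1991)]{RS}
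N.~Robertson and P.~D. Seymour. Graph minors. X. Obstructions to tree-decomposition. \emph{Journal of Combinatorial Theory, Series B}, 52(2):153--190, 1991.

\bibitem[Seibt(2025)]{Seibt}
A.~Seibt. Witnessing and guiding sets of tangles. \emph{arXiv:2507.04394}, 2025.

\end{thebibliography}

\appendix
\renewcommand{\thesection}{\Roman{section}}
\section*{Appendix}

\section{Proofs}\label{app:proofs}

\subsection{Binary Questionnaire}\label{app:questionnaire}

Let $N=n/k$. Let $X_{i,s}$ be the number of members of $V_i$ whose answer to question $s$ is flipped, and put $M=\max_{i,s}X_{i,s}$.

\begin{lemma}[Recovery fails only if $M$ is large]\label{lem:M}
If some mindset is not a tangle, then $M>(N-a)/3$. If Assumption~\ref{ass} holds and some tangle is not a mindset, then $M\ge a/k$.
\end{lemma}

\begin{proof}
Each side selected by $\mu_i$ misses at most $M$ members of $V_i$. Any three such sides therefore share at least $N-3M$ persons, which gives the first claim.

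For the second, let $\tau$ be a tangle that is not a mindset, and take the three questions from Assumption~\ref{ass}. Each $\mu_i$ differs from $\tau$ on one of them, say $s_i$. At least $a$ persons answer all three as $\tau$ does, and those in $V_i$ have flipped their answer to $s_i$. Hence $a\le\sum_i X_{i,s_i}\le kM$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mindsets}]
The inequality of \citet{Hoeffding} states that a binomial variable $X$ with parameters $N,p$ satisfies $\Prob[X\ge(p+\delta)N]\le e^{-2N\delta^2}$ for every $\delta>0$. A union bound over the $km$ variables $X_{i,s}$ gives
\[ \Prob[M\ge(p+\delta)N]\le km\,e^{-2N\delta^2}. \]
By Lemma~\ref{lem:M}, the two claims follow by taking $\delta=(1-ka/n-3p)/3$ and $\delta=a/n-p$, respectively. Both values are positive by the hypothesis on $a$.
\end{proof}

\subsection{Stochastic Block Model}\label{app:sbm}

Let $N=n/2$. Give each vertex a \emph{mass}: $g(v)=1$ for $v\in V_1$ and $g(v)=q/p$ for $v\in V_2$. Write $g(A)=\sum_{v\in A}g(v)$ and
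\[ W=g(V)=\xi N,\qquad T=\frac{W-a}{3}=\frac N3\Bigl(\xi-\frac{2a}{n}\Bigr). \]
In this notation, condition \eqref{eq:window} reads
\[ qN^2\le\Psi<pT(W-T). \]
Call a set \emph{light} if its mass is less than $T$. The first lemma will produce the two tangles, and the second will show that there are no others.

\begin{lemma}[Cheap cuts have a light side]\label{lem:light}
Every cut of cost less than $pT(W-T)$ has exactly one light side.
\end{lemma}

\begin{proof}
Every edge satisfies $w(u,v)\ge p\,g(u)g(v)$. Indeed, this is an equality unless both ends lie in $V_2$, where it reads $q\ge q^2/p$. Summing over the edges of a cut gives
\[ c(A)\;\ge\;p\,g(A)\,g(A^\co). \]
The two masses add up to $W$. If both are at least $T$, their product is at least $T(W-T)$, and the cut is too expensive. They cannot both be less than $T$, since $T<W/3$.
\end{proof}

For the second lemma, we note that when $a\ge2$, every $\Cuts_\Psi$-tangle $\tau$ obeys the rule
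\begin{equation}\label{eq:move}
\text{if $A\in\tau$, the set $B$ differs from $A$ in one vertex, and $c(B)\le\Psi$, then $B\in\tau$.}
\end{equation}
Otherwise $\tau$ would contain both $A$ and $B^\co$, which share at most one vertex.

\begin{lemma}[The planted cut distinguishes any two tangles]\label{lem:unique}
Let $a\ge2$. If $\tau,\tau'$ are distinct $\Cuts_\Psi$-tangles, then $\{V_1,V_2\}$ lies in $\Cuts_\Psi$ and distinguishes them.
\end{lemma}

\noindent\underline{Intuition:} Two vertices of one block look the same to all other vertices. If a cut separates them, one of the two ways to reunite them makes the cut cheaper.

\begin{proof}
Let $\{A,A^\co\}$ be a cheapest cut that distinguishes $\tau$ and $\tau'$. Suppose that some $u\in A$ and $v\in A^\co$ share a block. Then
\[ c(A\setminus\{u\})+c(A\cup\{v\})=2c(A)-2p. \]
To see this, count edge by edge. Edges that avoid $u$ and $v$ are unaffected. For each further vertex $z$, the edges $uz$ and $vz$ have the same weight, and together they contribute twice that weight to each side of the equation. The edge $uv$, of weight $p$, is cut by $A$ but by neither new set.

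So one of the two new cuts is strictly cheaper than $\{A,A^\co\}$. It still distinguishes $\tau$ and $\tau'$, by \eqref{eq:move} applied to each of them. This is a contradiction, so $\{A,A^\co\}$ splits no block. It is not the trivial cut, as no tangle contains $\emptyset$. Hence it is $\{V_1,V_2\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:blocks}]
By Lemma~\ref{lem:light}, we obtain an orientation $\tau_1$ of $\Cuts_\Psi$ by selecting from each cut the side that is not light. It is a tangle: no vertex has mass above $1$, so all $A,B,C\in\tau_1$ satisfy
\[ |A\cap B\cap C|\;\ge\;g(A\cap B\cap C)\;>\;W-3T\;=\;a. \]

The cut $\{V_1,V_2\}$ costs $qN^2\le\Psi$, and its light side is $V_2$ because $g(V_2)<g(V_1)$. Thus $V_1\in\tau_1$ and $N=g(V_1)>W-T>2T$. Every light set therefore contains fewer than $T<N/2$ vertices of $V_1$, which means that $\tau_1$ is induced by $V_1$.

By symmetry, $V_2$ induces a tangle $\tau_2$ with $V_2\in\tau_2$, so $\tau_1\ne\tau_2$. Every $\Cuts_\Psi$-tangle contains $V_1$ or $V_2$, and so equals $\tau_1$ or $\tau_2$ by Lemma~\ref{lem:unique}.
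\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:negative}]
Suppose that there are two distinct $\Cuts_\Psi$-tangles. By Lemma~\ref{lem:unique}, we have $\Psi\ge qN^2$, and one of them, say $\tau$, contains $V_1$. Since $p\le2q$, every $X\subseteq V_1$ of size $s\le N/2$ satisfies
\[ c(X)=ps(N-s)+qsN\;\le\;qN^2-q(N-s)(N-2s)\;\le\;\Psi. \]
Starting from $V\in\tau$ and removing one vertex at a time, \eqref{eq:move} shows that $X^\co\in\tau$ for all such $X$. Now take disjoint $X,Y\subseteq V_1$ of size $\lfloor N/2\rfloor$. Then $|V_1\cap X^\co\cap Y^\co|\le1<a$, a contradiction.
\end{proof}

\end{document}
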